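\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Shrink}{Shrink}

\begin{document}

\title{A Single-loop Proximal Subgradient Algorithm for $L_1/S_\kappa$ Minimization Recovers Sparse Signals Below the Basis Pursuit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for ratio models of sparsity are known to reach stationary points, but it has been unclear whether they find the signal when $\ell_1$ minimization does not. We prove that they can, for the $L_1/S_\kappa$ model with $m$ Gaussian measurements of a fixed $s$-sparse vector $x^*\in\R^n$. Let $L=\log(n/s)$, and let $M\in[1,s]$ be the largest value of $\lambda^{-2}\sum_{|x^*_i|\le\lambda}(x^*_i)^2$. A single-loop proximal subgradient algorithm, started at the origin and applied to a shifted ratio with a decreasing regularization parameter, converges linearly to $x^*$ once $m\ge(2+\eps)ML+O_\eps(s)$. Basis pursuit needs about $2sL$ measurements, which is more than four times as many for Gaussian amplitudes. For arbitrary amplitudes, $2sL-(2\sqrt2-o(1))s\sqrt{L\log L}$ measurements suffice, again fewer than basis pursuit needs. Both bounds are sharp, the second for equal magnitudes, among all thresholding methods with sparse iterates and a moderate number of iterations. Finally, for every fixed ratio $s/n$, the algorithm applied to the original model and started at the basis pursuit solution recovers each signal strictly below the Donoho--Tanner curve.

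\medskip
\noindent\textbf{Keywords:} fractional programming, single-loop, sparse recovery, phase transition
\end{abstract}

\section{Introduction}

We study the fractional program
\begin{equation}\label{model}
\min_{x\in\R^n}\ F_{\lambda,\nu}(x):=\frac{\lambda(\|x\|_1+\nu)+\frac12\|Ax-b\|^2}{\|x\|_{(\kappa)}+\nu},
\end{equation}
where $\lambda>0$, $\nu\ge0$, and $\|x\|_{(\kappa)}$ is the sum of the $\kappa$ largest magnitudes in $x$. The matrix $A\in\R^{m\times n}$ is Gaussian, and $b=Ax^*$ for an unknown vector $x^*$ with $s\le\kappa$ nonzero entries. The case $\nu=0$ is the $L_1/S_\kappa$ model of \cite{LSZ,HTX}. A positive shift $\nu$ makes the origin an admissible starting point. For every $\nu$, the global minimizers are the $\kappa$-sparse solutions of $Ax=b$.

Such models were introduced to improve on basis pursuit, $\min\{\|x\|_1:Ax=b\}$. Basis pursuit passes from failure to success at $m\approx n\psi(s/n)$, where
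\begin{equation}\label{psi}
\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\E(|g|-t)_+^2\big\},\qquad g\sim N(0,1),
\end{equation}
is the Donoho--Tanner curve \cite{DT,ALMT,FM}. Put $L=\log(n/s)$. Since $\E(|g|-t)_+^2$ is of order $t^{-3}e^{-t^2/2}$ for large $t$,
\begin{equation}\label{bp}
n\psi(s/n)=2sL+O(s\log L)\qquad(L\to\infty).
\end{equation}
This number does not depend on the amplitudes of $x^*$. For the algorithm studied below, the role of $s$ is taken over by
\begin{equation}\label{M}
M=\max_{\lambda>0}\frac{E(\lambda)}{\lambda^2}\in[1,s],\qquad\text{where}\quad E(\lambda)=\sum_{|x_i^*|\le\lambda}(x_i^*)^2 .
\end{equation}
Three examples show its range.
\begin{itemize}
\item[(a)] \textbf{Equal magnitudes.} Here $M=s$. These are the test signals of \cite{HTX}, and they are the least favorable case for reweighting methods.
\item[(b)] \textbf{Gaussian amplitudes.} If the nonzero entries are independent and standard normal, then $M/s$ tends to $\max_t t^{-2}\E[g^2\mathbf 1_{|g|\le t}]\approx0.214$.
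\item[(c)] \textbf{Geometric decay.} If consecutive ordered magnitudes have ratio at most $q<1$, then $M\le1/(1-q^2)$ for every $s$.
\end{itemize}

The convergence theory of fractional programs is well developed. Bo\c t, Dao and Li \cite{BDL} and Li, Shen, Zhang and Zhou \cite{LSZ} analyzed extrapolated proximal subgradient methods. Han, Tao and Xia \cite{HTX} proposed a single-loop fully splitting proximal subgradient algorithm (FPSA) and proved its convergence to a lifted stationary point under the Kurdyka--\L ojasiewicz property. Linear operators in the numerator are treated in \cite{BLT,Tao}. These results do not identify the limit. In the $L_1/S_\kappa$ experiments of \cite{HTX}, the starting point is a perturbation of $x^*$ whose largest entries already reveal the support. Recovery theorems for ratio models, such as those in \cite{XNTW,YH,ZHW}, concern minimizers of the model rather than the output of an algorithm.

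More is known for other methods. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} proved that one reweighting of the basis pursuit solution improves on \eqref{psi} if the amplitude distribution has enough mass near zero. Their argument gives no gain in example (a). Orthogonal matching pursuit succeeds with about $2s\log n$ measurements \cite{FR}. The signal-dependent analysis in \cite{WZY} lowers this to about $1.9s\log n$ in example (b) and to order $s$ in example (c). Quantities like \eqref{M} govern successive decoding of sparse superposition codes \cite{JB}, where the amplitudes are known.

Approximate message passing (AMP) with nonconvex shrinkage also improves on \eqref{psi}, according to its state evolution \cite{DJM,ZMWWL}. That analysis concerns the limiting mean squared error, for $s$ proportional to $n$ and signals with a limiting empirical distribution. A version for sublinear sparsity with a known prior is given in \cite{Tak}. None of this applies to a descent method for \eqref{model}, which leaves the following question.

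\medskip
\emph{Can a single-loop algorithm for \eqref{model}, with no initial information on the support, recover signals that basis pursuit cannot, and how many measurements does it save?}
\medskip

We answer both parts. We run the FPSA step from the origin with a geometrically decreasing $\lambda$, and prove linear convergence to $x^*$ when
\[
m\ge(2+\eps)ML+O_\eps(s)\qquad\text{or}\qquad m\ge2sL-(2\sqrt2-\eps)\,s\sqrt{L\log L}
\]
(Theorems \ref{thm:first} and \ref{thm:second}; the second needs $L$ large). The signal is an arbitrary fixed vector, and its sparsity may be linear or sublinear in $n$. The first bound is about $0.43\,sL$ in example (b). By \eqref{bp}, the second saves an unbounded number of measurements per nonzero entry, even in example (a).

We then prove a converse for a class of methods that contains our algorithm, proximal gradient homotopies and AMP with thresholding (Theorem \ref{thm:lower}). It shows that the constants $2$ and $2\sqrt2$ are both exact, and it uses no hardness conjecture. For signals that are not very sparse, we show that FPSA on the unshifted model, started at the basis pursuit solution, succeeds strictly below \eqref{psi} for every $\rho\in(0,1)$ and every choice of amplitudes (Theorem \ref{thm:dense}). Thus the amplitude condition of \cite{KXAH} is not needed to improve on the Donoho--Tanner curve.

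Section \ref{sec:pre} collects notation and standard estimates. Section \ref{sec:alg} introduces the algorithm and bounds the number of wrong indices it selects. Section \ref{sec:conv} proves the three recovery theorems, and Section \ref{sec:lower} proves the converse. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_i$ for the columns of $A$, and $A_T$ for the submatrix with columns in $T$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere; we also regard it as an element of $\R^T$. For $v\ne0$ we put $\hat v=v/\|v\|$. The map $\Shrink(v,t)=\sign(v)(|v|-t)_+$ acts entrywise, with $\sign(0)=0$. The Gaussian tail $Q(t)=\Prob(g>t)$ satisfies
\[
\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le Q(t)\le e^{-t^2/2}\qquad(t\ge0).
\]
A binomial variable with mean $N$ is below $N/2$ with probability at most $e^{-N/8}$. The letter $C$ denotes absolute constants that may change from line to line.

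\begin{ass}\label{ass}
The entries of $A$ are independent $N(0,1/m)$ variables. The vector $x^*$ is deterministic, with support $\Lambda$ of size $s\ge1$, and $b=Ax^*$.
\end{ass}

This assumption holds throughout. We write $x_{\min}=\min_{i\in\Lambda}|x_i^*|$.

\begin{lemma}[\cite{DS,Gordon}]\label{lem:gauss}
Let $G$ be an $m\times d$ standard Gaussian matrix and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{itemize}
\item[(i)] $\|G\|\le\sqrt m+\sqrt d+t$;
\item[(ii)] $\min_{\|h\|=1}\|Gh\|\ge\sqrt m-\sqrt d-t$;
\item[(iii)] $\min_{h\in\Omega}\|Gh\|\ge\sqrt{m-1}-w(\Omega)-t$, where $\Omega$ is a given closed set of unit vectors and $w(\Omega)=\E\max_{h\in\Omega}\ip gh$ with $g\sim N(0,I_d)$.
\end{itemize}
\end{lemma}

Given a real number $f\in(0,s]$, we call a set $T$ \emph{admissible} if $T\supseteq\Lambda$ and $|T\setminus\Lambda|\le f$. We will use the property
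\begin{equation}\label{iso}
\|A_T^\top A_T-I\|\le\beta\qquad\text{for all admissible }T.
\end{equation}

\begin{lemma}\label{lem:iso}
Let $\tau>0$ and $s+fL+\tau\le m$. With probability at least $1-2e^{-\tau}$, property \eqref{iso} holds with $\beta=C\sqrt{(s+fL+\tau)/m}$.
\end{lemma}

\begin{proof}
There are at most $(en/f)^f\le e^{fL+s}$ admissible sets, each of size at most $2s$. Apply Lemma \ref{lem:gauss}(i) and (ii) to each of them with $t^2=2(fL+s+\tau)$.
\end{proof}

The norm $\|x\|_{(\kappa)}$ is the maximum of $\ip yx$ over the vectors $y\in\{0,\pm1\}^n$ with exactly $\kappa$ nonzero entries. Its subdifferential is the convex hull of the maximizers.

\begin{lemma}\label{lem:sub}
\begin{itemize}
\item[(i)] If $x$ has at most $\kappa$ nonzero entries, the element of $\partial\|x\|_{(\kappa)}$ of least norm is $\sign(x)$.
\item[(ii)] If $a>0$ and $y\in\partial\|x^*+h\|_{(s)}$, then
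\[
\|y-\sign(x^*)\|^2\le4\,\big|\{i\in\Lambda:|x_i^*|<a\}\big|+16\|h\|^2/a^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every subgradient agrees with $\sign(x)$ on the support of $x$, and $\sign(x)$ is itself a subgradient.

(ii) By convexity we may assume that $y$ is a maximizer. Let $P$ consist of the $i\in\Lambda$ with $|x_i^*|<a$ and of all $i$ with $|h_i|\ge a/2$. On $\Lambda\setminus P$ the entries of $x^*+h$ have the signs of $x^*$ and exceed $a/2$ in magnitude. Outside $\Lambda\cup P$ they are smaller than $a/2$. So the support of $y$ either contains $\Lambda\setminus P$ or lies in $\Lambda\cup P$. In both cases $y$ and $\sign(x^*)$ share at least $s-|P|$ nonzero entries, and hence $\|y-\sign(x^*)\|^2\le4|P|$.
\end{proof}

\begin{definition}[\cite{BDL,HTX}]
A point $x$ is a \emph{lifted stationary point} of \eqref{model} if
\[
0\in\lambda\,\partial\|x\|_1+A^\top(Ax-b)-F_{\lambda,\nu}(x)\,\partial\|x\|_{(\kappa)} .
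\]
\end{definition}

\section{Proposed algorithm}\label{sec:alg}

\subsection{Proximal subgradient steps with continuation}

Let $r^k=b-Ax^k$. With relaxation parameter one and no box constraint, the FPSA step of \cite{HTX} for \eqref{model} reads
\begin{equation}\label{step}
\left\{\begin{aligned}
&y^{k+1}\in\partial\|x^k\|_{(\kappa)},\qquad\theta_k=F_{\lambda_k,\nu}(x^k),\\
&x^{k+1}=\Shrink\big(x^k+\delta A^\top r^k+\delta\theta_ky^{k+1},\ \delta\lambda_k\big).
\end{aligned}\right.
\end{equation}
Fix a small number $\eta>0$ and any $\kappa$ with $2s\le\kappa\le n$. We write FPSA-c for the iteration \eqref{step} with the subgradient of least norm and
\begin{equation}\label{param}
x^0=0,\qquad\delta=\tfrac12,\qquad\lambda_k=(1-\eta^2)^k\|b\|,\qquad\nu=\kappa\|b\|/\eta .
\end{equation}
Each iteration uses one product with $A$ and one with $A^\top$. Geometrically decreasing thresholds are a familiar device \cite{XZ,Nda}, and the resulting behavior resembles stagewise matching pursuit \cite{DTDS}.

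We say that FPSA-c \emph{succeeds} if all its iterates are supported in one set of size at most $2s$ and
\begin{equation}\label{success}
\|x^k-x^*\|\le2\sqrt s\,\|b\|\,(1-\eta^2)^k\qquad\text{for all }k.
\end{equation}

\begin{remark}
On a successful run, $\|x^k\|_1=\|x^k\|_{(\kappa)}$ for all $k$, so it is the splitting that keeps the iterates sparse. A zero entry stays zero while $|\ip{a_i}{r^k}|\le\lambda_k$, whereas the shrinkage of a nonzero entry is cancelled by $\theta_ky^{k+1}$. The shift $\nu$ keeps $\theta_k$ close to $\lambda_k$, so that this cancellation does not overshoot. The step size may exceed $1/\|A\|^2$ because only sparse directions occur.
\end{remark}

\subsection{Descent of the residual}

In the rest of this section, $\gamma:=\beta+\eta$ is below a sufficiently small absolute constant. Put
\[
d^k=x^{k+1}-x^k,\qquad p^k=(\theta_k-\lambda_k)y^{k+1},\qquad R_k=\|r^k\|^2/\lambda_k^2 .
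\]
The optimality condition of the shrinkage gives $\xi^{k+1}\in\partial\|x^{k+1}\|_1$ such that
\begin{equation}\label{opt}
z^k:=\lambda_k(\xi^{k+1}-y^{k+1})=A^\top r^k+p^k-2d^k .
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose that \eqref{iso} holds, that $x^k$ and $x^{k+1}$ are supported in one admissible set, and that $R_k\le\kappa$. Then $\|p^k\|\le\frac\eta2\|r^k\|$ and
\[
\|r^{k+1}\|^2\le(1+\eta^2/4)\|r^k\|^2-\|d^k\|^2 .
\]
In particular, $R_{k+1}\le(1+3\eta^2)R_k$.
\end{lemma}

\begin{proof}
The vector $x^k$ has at most $\kappa$ nonzero entries. Hence $y^{k+1}=\sign(x^k)$ and $0\le\theta_k-\lambda_k\le\|r^k\|^2/(2\nu)$. Since $\|r^k\|\le\sqrt\kappa\|b\|$, the bound on $p^k$ follows from \eqref{param}.

As $y^{k+1}\in\partial\|x^k\|_1$, monotonicity gives $\ip{z^k}{d^k}\ge0$. By \eqref{opt}, $\ip{r^k}{Ad^k}\ge2\|d^k\|^2-\|p^k\|\|d^k\|$. Also $\|Ad^k\|^2\le2\|d^k\|^2$. Therefore
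\[
\|r^k-Ad^k\|^2\le\|r^k\|^2-2\|d^k\|^2+2\|p^k\|\|d^k\|\le\|r^k\|^2-\|d^k\|^2+\|p^k\|^2 .\qedhere
\]
\end{proof}

So the residual contracts unless the steps are short. We call $k$ a \emph{stall} if $x^0,\dots,x^{k+2}$ are supported in one admissible set, $R_k,R_{k+1}\le\kappa$, and
\[
\|d^k\|^2+\|d^{k+1}\|^2\le10\eta^2\|r^k\|^2 .
\]
The next lemma shows that, at a stall, the residual comes from entries of $x^*$ that are too small to be selected.

\begin{lemma}\label{lem:stall}
Suppose that \eqref{iso} holds and that $k$ is a stall. There are a set $U\subseteq\Lambda$ and a vector $w$ supported in $U$, with $\|w\|_\infty\le\lambda_k$, such that $u=x^*_U$ satisfies
\begin{align}
\|x^*-x^k-u\|+\|u-w\|&\le C\gamma\|r^k\|,\label{s1}\\
\|A_U^\top Au-w\|&\le C(\beta^2+\eta)\|r^k\|.\label{s2}
\end{align}
Each of $\|u\|$, $\|w\|$ and $\|Au\|$ differs from $\|r^k\|$ by at most $C\gamma\|r^k\|$. Moreover,
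\begin{equation}\label{s3}
R_k\le\min\big\{(1+C\sqrt\gamma)M,\ (1+C\gamma)s,\ 2E(2\lambda_k)/\lambda_k^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the admissible set, and put $H=A_T^\top A_T$, $e=x^*-x^k$ and $Z=\{i\in T:x_i^kx_i^{k+1}\le0\}$. Then $r^k=Ae$, $\|e\|\le2\|r^k\|$ and $\|x^k_Z\|\le\|d^k\|\le C\eta\|r^k\|$.

For $i\in T\setminus Z$ we have $z_i^k=0$. If $x_i^k=0$, then $|z_i^k|\le\lambda_k$. If $x_i^k>0\ge x_i^{k+1}$, then $z_i^k\le0$, while $y_i^{k+2}\le0$ gives $z_i^{k+1}\ge-\lambda_k$. In this case the distance from $z_i^k$ to $[-\lambda_k,\lambda_k]$ is at most $|z_i^k-z_i^{k+1}|$. The case $x_i^k<0\le x_i^{k+1}$ is symmetric.

Let $\tilde w$ be the projection of $z^k_T$ onto $[-\lambda_k,\lambda_k]^T$. It is supported in $Z$. By \eqref{opt}, Lemma \ref{lem:descent} and the definition of a stall,
\[
\|z_T^k-\tilde w\|\le\|z_T^k-z_T^{k+1}\|\le\|Hd^k\|+\|p^k\|+\|p^{k+1}\|+2\|d^k\|+2\|d^{k+1}\|\le C\eta\|r^k\| .
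\]
Using \eqref{opt} again, and then \eqref{iso}, we obtain
\[
\|He-\tilde w\|\le C\eta\|r^k\|,\qquad\|e-\tilde w\|\le C\gamma\|r^k\| .
\]
In particular $\|e_{T\setminus Z}\|\le C\gamma\|r^k\|$. Set $U=Z\cap\Lambda$ and $w=\tilde w_U$. The decomposition $e=u+e_{T\setminus Z}-x_Z^k$ gives \eqref{s1}. It also gives
\[
(Hu)_U=(He)_U-\big((H-I)e_{T\setminus Z}\big)_U+(Hx^k_Z)_U ,
\]
which proves \eqref{s2}. The comparison of norms follows from \eqref{s1} and \eqref{iso}. It yields the second bound in \eqref{s3}, because $\|w\|^2\le s\lambda_k^2$.

Finally, if $|u_i|>(1+\sqrt\gamma)\lambda_k$, then $|u_i|\le2|u_i-w_i|/\sqrt\gamma$. Hence
\[
\|u\|\le E\big((1+\sqrt\gamma)\lambda_k\big)^{1/2}+C\sqrt\gamma\,\|r^k\| .
\]
Thus $\|r^k\|^2\le(1+C\sqrt\gamma)E((1+\sqrt\gamma)\lambda_k)$, and the other two bounds follow.
\end{proof}

\subsection{The number of false indices}

An index $i\notin\Lambda$ is \emph{false} if $x_i^k\ne0$ for some $k$. Ruling out all false indices would put $\log n$ in place of $\log(n/s)$, so we allow a few. They influence all later residuals. We handle this dependence by a union bound over the times at which they appear.

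\begin{theorem}\label{thm:master}
Let $1\le B\le3s/2$, and assume that $\bar B:=(1+3\eta^2)^2B\le m/2$. Let $\mathcal E$ be an event on which \eqref{iso} holds and every stall $k$ has $R_k\le B$. Then
\begin{equation}\label{master}
\Prob(\mathcal E\text{ holds and FPSA-c does not succeed})\le\Big(\frac{Cns}{fB\eta^4}\,e^{-m/(2\bar B)}\Big)^{f}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a bound for $R_k$.} Put $B_k=\min\{B,2E(2\lambda_k)/\lambda_k^2\}$ and define
\[
\bar R_0=1,\qquad\bar R_1=1+3\eta^2,\qquad\bar R_{k+2}=\max\{(1-5\eta^2)\bar R_k,\ (1+3\eta^2)^2B_k\}.
\]
These positive numbers depend on $A$ only through $\|b\|$, and $\bar R_k\le\bar B\le2s\le\kappa$. Summing a geometric series for each entry of $x^*$ gives $\sum_kB_k\le8s/\eta^2$. Consequently
\begin{equation}\label{sumR}
\sum_k\bar R_k\le Cs/\eta^4 .
\end{equation}

Suppose that $\mathcal E$ holds and that $x^0,\dots,x^N$ are supported in one admissible set. We claim that $R_k\le\bar R_k$ for $k\le N$. This is true for $k=0$, and for $k=1$ by Lemma \ref{lem:descent}. Assume it for $k$ and $k+1$, where $k+2\le N$. If $k$ is a stall, then $R_k\le B_k$ by \eqref{s3}, so $R_{k+2}\le(1+3\eta^2)^2B_k$. Otherwise, two applications of Lemma \ref{lem:descent} give $\|r^{k+2}\|^2\le(1-9\eta^2)\|r^k\|^2$, so $R_{k+2}\le(1-5\eta^2)R_k$. This proves the claim.

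If the whole run has at most $f$ false indices, the claim and \eqref{iso} give \eqref{success}, and FPSA-c succeeds.

\emph{Step 2: a union bound.} Suppose that $\mathcal E$ holds and that there are more than $f$ false indices. Put $j=\lfloor f\rfloor+1$, and let $x^{N+1}$ be the first iterate by which $j$ false indices have appeared. For $k\le N$, let $J_k$ be the set of false indices that first appear in $x^{k+1}$. Discard elements of $J_N$ so that $\sum_k|J_k|=j$. For $i\in J_k$ we have $x_i^k=y_i^{k+1}=0$. Step 1 therefore gives
\begin{equation}\label{enter}
|\ip{a_i}{r^k}|>\lambda_k\ge\|r^k\|/\bar R_k^{1/2}\qquad(i\in J_k,\ k\le N).
\end{equation}

Now condition on $A_\Lambda$, which fixes $b$, $\nu$, $\lambda_k$ and $\bar R_k$. Fix any finite sequence $J=(J_k)$ of disjoint subsets of $\Lambda^c$ of total size $j$. Define an auxiliary run that performs \eqref{step} and then sets the entries of $x^{k+1}$ outside $\Lambda\cup J_0\cup\dots\cup J_k$ to zero. Its residual $r_J^k$ depends only on the columns in $\Lambda\cup J_0\cup\dots\cup J_{k-1}$. The columns in $J_k$ are independent of these and of each other. Conditioning successively, we see that \eqref{enter} holds for the residuals $r_J^k$ with probability at most
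\[
\prod_k\pi_k^{|J_k|},\qquad\pi_k=2e^{-m/(2\bar R_k)} .
\]
For the sequence $J$ produced by the actual run, $r_J^k=r^k$ for $k\le N$. Summing over $J$ bounds the probability in \eqref{master} by
\[
\binom nj\Big(\sum_k\pi_k\Big)^j\le\Big(\frac{en}f\sum_k\pi_k\Big)^j .
\]
The function $R\mapsto R^{-1}e^{-m/(2R)}$ increases on $(0,m/2]$. Hence $\pi_k\le2(\bar R_k/\bar B)e^{-m/(2\bar B)}$, and \eqref{sumR} gives \eqref{master} with exponent $j$. Since $j>f$ and probabilities are at most one, the exponent can be replaced by $f$.
\end{proof}

\section{Global convergence to the signal}\label{sec:conv}

The first two results concern FPSA-c, and they use different bounds $B$ in Theorem \ref{thm:master}. The third concerns the unshifted model with fixed $\lambda$.

\subsection{A threshold that adapts to the amplitudes}

\begin{theorem}\label{thm:first}
For every $\eps\in(0,1)$ there are positive numbers $\eta_\eps,c_\eps,C_\eps$ with the following property. If $\eta\le\eta_\eps$ and
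\[
m\ge(2+\eps)M\log\frac{n}{s\eta^4}+C_\eps s,
\]
then FPSA-c succeeds with probability at least $1-3e^{-c_\eps(ML+s)}$.
\end{theorem}

For $\eta=\eta_\eps$ the condition reads $m\ge(2+\eps)ML+O_\eps(s)$, because $M\le s$.

\begin{proof}
Take $\beta=\eta_\eps$, and let $B=(1+C\sqrt\gamma)M$ be the first bound in \eqref{s3}. Choose $\eta_\eps$ so small that $\bar B\le(1+\eps/4)M$. Put $f=c_1M$ and $\tau=c_1(ML+s)$ with $c_1\le1$. Then $s+fL+\tau\le(c_1+2/C_\eps)m$. If $c_1$ is small and $C_\eps$ is large in terms of $\eps$, Lemma \ref{lem:iso} gives \eqref{iso} with probability at least $1-2e^{-\tau}$. Next,
\[
\frac m{2\bar B}\ge\Big(1+\frac\eps5\Big)\log\frac n{s\eta^4}+\frac{C_\eps s}{3M}.
\]
For $C_\eps$ large, the expression in parentheses in \eqref{master} is therefore at most
\[
\frac C{c_1}\Big(\frac sM\Big)^2e^{-\eps L/5-C_\eps s/(3M)}\le e^{-\eps L/5-s/M}.
\]
Raising this to the power $f=c_1M$ completes the proof.
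\end{proof}

\subsection{A gain for arbitrary amplitudes}

When $M=s$, Theorem \ref{thm:first} only matches the leading term of \eqref{bp}. The gain in this case comes from the random fluctuations of the correlations $\ip{a_i}{r^k}$. They lift a small fraction of the support above the threshold early, and fitting those entries reduces the residual.

\begin{theorem}\label{thm:second}
For every $\eps\in(0,1)$ there is $L_\eps$ with the following property. If $L\ge L_\eps$, $e^{-\sqrt L}\le\eta\le1/L$ and
\[
\sqrt{m/s}\ \ge\ \sqrt{2L}-(1-\eps)\sqrt{\log L},
\]
then FPSA-c succeeds with probability at least $1-5e^{-s/\sqrt L}$.
\end{theorem}

\begin{proof}
We may assume $s\ge\sqrt L$, since otherwise the claim is empty. The symbol $o(\cdot)$ refers to $L\to\infty$ with $\eps$ fixed, uniformly in all other data. Put
\[
\ell=\sqrt{\frac{\log L}{2L}},\qquad\text{so that}\qquad m\ge2sL\big(1-(1-\eps)\ell\big)^2 .
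\]
Take $f=s/L$ and $\tau=s$ in Lemma \ref{lem:iso}. With probability at least $1-2e^{-s}$, \eqref{iso} holds with $\beta=C/\sqrt L$. Thus $\gamma=o(\ell)$.

It suffices to apply Theorem \ref{thm:master} with some $B\in[s/2,3s/2]$ such that
\begin{equation}\label{margin}
m/(2\bar B)\ge L(1+\eps\ell/2),
\end{equation}
on an event that excludes additional probability at most $2e^{-s/\sqrt L}$. Indeed, $\ell L/\sqrt L\to\infty$, so the right side of \eqref{master} is then at most
\[
\big(CL\,e^{4\sqrt L-\eps\ell L/2}\big)^{s/L}\le e^{-s/\sqrt L}.
\]
If $m\ge2sL(1+\ell)^2$, the bound $B=(1+C\gamma)s$ from \eqref{s3} satisfies \eqref{margin}. We therefore assume $m\le2sL(1+\ell)^2$ and take
\[
B=s\big(1-(1-\eps/2)\ell\big)^2,
\]
which also satisfies \eqref{margin}. It remains to construct the event and bound the stalls.

\emph{Step 1: the event.} Fix $U\subseteq\Lambda$ with $|\Lambda\setminus U|\le2\ell s$, and put $u=x_U^*$. Let $I_U$ index the $\lceil\eps s/20\rceil$ largest magnitudes in $u$. The vector $Au$ is independent of $A_U(I-\hat u\hat u^\top)$. After adding an independent Gaussian component along $\hat u$, we obtain a standard Gaussian vector $g\in\R^U$ such that
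\begin{equation}\label{rep}
A_U^\top Au=\Big(\frac{\|Au\|^2}{\|u\|^2}-\frac{\|Au\|\ip g{\hat u}}{\|u\|\sqrt m}\Big)u+\frac{\|Au\|}{\sqrt m}\,g .
\end{equation}
Let $t=(1-\eps/7)\sqrt{\log L}$. For large $L$ we have $Q(t)\ge L^{-1/2+\eps/10}$. Put $N=\frac\eps{20}sL^{-1/2+\eps/10}$. With probability at least $1-e^{-s/2}-e^{-N/8}$,
\begin{equation}\label{pop}
\ip g{\hat u}\le\sqrt s\qquad\text{and}\qquad\big|\{i\in I_U:\sign(u_i)g_i\ge t\}\big|\ge s/\sqrt L .
\end{equation}
There are at most $(e/2\ell)^{2\ell s}=\exp(sL^{-1/2+o(1)})$ sets $U$. So \eqref{pop} holds for all of them with probability at least $1-2e^{-s/\sqrt L}$. Let $\mathcal E$ be the intersection of this event with \eqref{iso}.

\emph{Step 2: the stalls.} Suppose that $\mathcal E$ holds and that some stall has $R_k>B$. Write $\lambda=\lambda_k$, and take $U,u,w$ from Lemma \ref{lem:stall}. By \eqref{s3}, $\|r^k\|=(1+o(1))\sqrt s\,\lambda$. The nonnegative numbers $1-w_i^2/\lambda^2$, $i\in\Lambda$, have mean
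\[
1-\frac{\|w\|^2}{s\lambda^2}\le2(1-\eps/2)\ell+o(\ell)\le2(1-\eps/3)\ell .
\]
They equal one on $\Lambda\setminus U$, so $|\Lambda\setminus U|\le2\ell s$. By Markov's inequality, at least $\eps s/12$ of them are at most $2(1-\eps/4)\ell$. For those indices, $|w_i|\ge\lambda(1-(1-\eps/5)\ell)$. By \eqref{s1} and $\gamma=o(\ell)$, only $o(s)$ indices have $|u_i-w_i|>\eps\ell\lambda/30$. Therefore
\[
|u_i|\ge\lambda\big(1-(1-\eps/6)\ell\big)\qquad\text{for all }i\in I_U .
\]

By \eqref{iso} and \eqref{pop}, the coefficient of $u$ in \eqref{rep} is at least $1-o(\ell)$. Since $m=(2+o(1))sL$, we also have $t\|Au\|/\sqrt m=(1-\eps/7+o(1))\ell\lambda$. Each index counted in \eqref{pop} thus satisfies $|\ip{a_i}{Au}|\ge\lambda(1+\eps\ell/50)$. As $\|w\|_\infty\le\lambda$, it follows that
\[
\|A_U^\top Au-w\|^2\ge\frac s{\sqrt L}\Big(\frac{\eps\ell\lambda}{50}\Big)^2\ge\frac{s\lambda^2}{L^{3/2}} .
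\]
But \eqref{s2} bounds the left side by $Cs\lambda^2/L^2$. This contradiction shows that every stall has $R_k\le B$.
\end{proof}

\subsection{Every sparsity ratio}

We now consider the model of \cite{HTX} itself, with $\nu=0$ and $\kappa=s$. As in \cite{KXAH}, the basis pursuit solution serves as an estimate of the support. The additional point is that this estimate remains accurate slightly below the threshold for every choice of amplitudes. We prove it by applying the usual Gaussian width calculation \cite{ALMT} to a sublevel set of the $\ell_1$ norm in place of its tangent cone.

\begin{theorem}\label{thm:dense}
For every $\rho\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa=s=\lfloor\rho n\rfloor$ and
\[
m\ge(\psi(\rho)-c)\,n .
\]
Run \eqref{step} with $\nu=0$, $\lambda_k\equiv\lambda\in(0,c\,x_{\min}]$, $0<\delta\le1/\|A\|^2$ and arbitrary subgradients, starting at a basis pursuit solution $x^0$. Then $x^k\to x^*$ with probability at least $1-2e^{-cn}$.
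\end{theorem}

\begin{proof}
All constants in this proof depend only on $\rho$. Write $F=F_{\lambda,0}$ and $\sigma=\sign(x^*)$.

\emph{Step 1: a dichotomy.} For $c_0\in(0,1)$ let $\Omega_1=\{h:\|h\|=1,\ \|h_{\Lambda^c}\|_1\le c_0\sqrt n\}$. For $h\in\Omega_1$ and $t'>0$,
\[
\ip gh\le t'c_0\sqrt n+\Big(\|g_\Lambda\|^2+\sum_{i\notin\Lambda}(|g_i|-t')_+^2\Big)^{1/2}.
\]
Taking $t'$ large and then $c_0$ small, we make $w(\Omega_1)/\sqrt n$ exceed $\sqrt\rho$ by as little as we wish. Since $\psi(\rho)>\rho$, we may assume $m\ge\frac12(\psi(\rho)+\rho)n$. Lemma \ref{lem:gauss}(iii) then shows that, for small $c_0$ and with probability at least $1-e^{-cn}$, every $h\in\R^n$ satisfies
\begin{equation}\label{dich}
\|h_{\Lambda^c}\|_1\ge c_0\sqrt n\,\|h\|\qquad\text{or}\qquad\|Ah\|\ge c_0\|h\| .
\end{equation}

\emph{Step 2: the starting point.} Fix a small $\zeta>0$, with $8\sqrt\zeta\le c_0$. Let $a$ be the $\lceil\zeta s\rceil$-th smallest magnitude of $x^*$ on $\Lambda$. We show that, if $c$ is small in terms of $\zeta$, then with probability at least $1-e^{-cn}$,
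\begin{equation}\label{start}
\|x^0-x^*\|\le\zeta^2a\sqrt n .
\end{equation}
Let $\Omega_2$ be the set of unit vectors $h$ with $\|x^*+\zeta^2a\sqrt n\,h\|_1\le\|x^*\|_1$. If \eqref{start} fails, convexity shows that $\Omega_2$ meets $\ker A$. For $h\in\Omega_2$, the vector $u=\sqrt n\,h$ satisfies
\[
\sum_{i\in\Lambda}\big[\sigma_iu_i+2(-\sigma_iu_i-\mu_i)_+\big]+\sum_{i\notin\Lambda}|u_i|\le0,\qquad\mu_i=\frac{|x_i^*|}{\zeta^2a}.
\]
Let $t$ attain the minimum in \eqref{psi}. Then $t>0$, because the derivative at zero is negative. Put $\alpha=\sqrt{\psi(\rho)}$. Subtract $t$ times the last sum from $\ip gu$, add $\frac\alpha2(n-\|u\|^2)=0$, and maximize over each $u_i$ separately. This gives
\[
\sqrt n\,w(\Omega_2)\le\frac{\alpha n}2+\frac{n-s}{2\alpha}\,\E(|g|-t)_+^2+\sum_{i\in\Lambda}\Phi(\mu_i),
\]
where
\[
\Phi(\mu)=\E\max_{v\in\R}\Big[(g-t)v-\frac\alpha2v^2-2t(-v-\mu)_+\Big].
\]
The function $\Phi$ is nondecreasing. For finite $\mu$ it is strictly less than $(1+t^2)/(2\alpha)$, since $(g-t)/\alpha<-\mu$ has positive probability. Let $\Delta>0$ be this deficit at $\mu=\zeta^{-2}$. At least $\zeta s$ indices have $\mu_i\le\zeta^{-2}$, so
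\[
\sqrt n\,w(\Omega_2)\le n\sqrt{\psi(\rho)}-\zeta s\Delta+O(1).
\]
Lemma \ref{lem:gauss}(iii) now gives \eqref{start}.

\emph{Step 3: the iterates stay near $x^*$.} Let $\mathcal B=\{x^*+h:\|h\|\le\zeta a\sqrt n\}$. Note that $\|x^*\|_1\ge(1-\zeta)sa$. For small $\zeta$, the triangle inequality and Lemma \ref{lem:sub}(ii) give
\begin{equation}\label{ball}
\tfrac12\|x^*\|_1\le\|x\|_{(s)}\le2\|x^*\|_1,\qquad\|y-\sigma\|\le3\sqrt{\zeta n}\qquad(x\in\mathcal B,\ y\in\partial\|x\|_{(s)}).
\end{equation}
For $x=x^*+h$ write $F(x)=\lambda+N(x)/\|x\|_{(s)}$, where
\[
N(x)=\lambda(\|x\|_1-\|x\|_{(s)})+\tfrac12\|Ah\|^2 .
\]
Both terms of $N$ are nonnegative. We have
\begin{equation}\label{l1}
\|x\|_1\ge\|x^*\|_1+\ip\sigma h+\|h_{\Lambda^c}\|_1
\end{equation}
and $\|x\|_{(s)}=\ip yx\le\|x^*\|_1+\ip yh$. Therefore
\[
\|h_{\Lambda^c}\|_1-\|y-\sigma\|\|h\|\le\|x\|_1-\|x\|_{(s)}\le\|h_{\Lambda^c}\|_1 .
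\]
We may assume $\lambda\le c_0\zeta a$. Then either case of \eqref{dich} gives $N\ge\frac12\lambda c_0\zeta an$ on the boundary of $\mathcal B$. By \eqref{start}, $N(x^0)\le\lambda\zeta^2an$. Together with \eqref{ball}, this shows for small $\zeta$ that
\begin{equation}\label{barrier}
F(x^0)<\min_{\partial\mathcal B}F,\qquad F(x^0)-\lambda\le\lambda\sqrt\zeta .
\end{equation}

The point $x^{k+1}$ minimizes the strongly convex function
\[
\Psi_k(x)=\lambda\|x\|_1+\tfrac12\|r^k\|^2-\ip{A^\top r^k}{x-x^k}+\tfrac1{2\delta}\|x-x^k\|^2-\theta_k\ip{y^{k+1}}x .
\]
This function vanishes at $x^k$ and majorizes $(F(x)-\theta_k)\|x\|_{(s)}$. Hence $F\le\theta_k$ at all nonzero points of the segment $[x^k,x^{k+1}]$. By induction and \eqref{barrier}, the iterates remain in $\mathcal B$. Strong convexity gives
\[
\|x^{k+1}-x^k\|^2\le2\delta(\theta_k-\theta_{k+1})\|x^{k+1}\|_{(s)},
\]
so the steps tend to zero. Passing to the limit in the optimality condition, as in \cite{HTX}, shows that every cluster point is a lifted stationary point in $\mathcal B$ with value at most $F(x^0)$.

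\emph{Step 4: the cluster points.} Let $x=x^*+h$ be such a point, with $\theta=F(x)$, and suppose $h\ne0$. There are $\xi\in\partial\|x\|_1$ and $y\in\partial\|x\|_{(s)}$ with $\lambda\xi+A^\top Ah=\theta y$. Since $\ip\xi h\ge\|x\|_1-\|x^*\|_1$, inequalities \eqref{l1}, \eqref{ball} and \eqref{barrier} give
\begin{equation}\label{stat}
\|Ah\|^2+\lambda\|h_{\Lambda^c}\|_1\le\|\theta y-\lambda\sigma\|\,\|h\|\le4\lambda\sqrt{\zeta n}\,\|h\|\le\tfrac12\lambda c_0\sqrt n\,\|h\| .
\end{equation}
The first case of \eqref{dich} is thus impossible, and $\|Ah\|\ge c_0\|h\|$. Also $N(x)\le\lambda\sqrt n\|h\|$ by \eqref{stat}, so $\theta-\lambda\le2\lambda\sqrt n\|h\|/(s\,x_{\min})$. Lemma \ref{lem:sub}(ii), now with $a=x_{\min}$, gives $\|y-\sigma\|\le4\|h\|/x_{\min}$. The first inequality in \eqref{stat} yields
\[
c_0^2\|h\|^2\le\big(4+2\sqrt{n/s}\big)\frac\lambda{x_{\min}}\|h\|^2 ,
\]
which is false when $c$ is small. So $x^*$ is the only cluster point.
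\end{proof}

\section{Tightness of the thresholds}\label{sec:lower}

We show that Theorems \ref{thm:first} and \ref{thm:second} cannot be improved by other step sizes, extrapolation, other separable thresholding rules, or knowledge of the list of amplitudes.

\begin{definition}
A \emph{thresholding method} starts from $\Lambda_0=\emptyset$ and sets
\[
\Lambda_{k+1}=\Lambda_k\cup\{i:|\ip{a_i}{q^k}|>1\},
\]
where $q^k\in\R^m$ is an arbitrary measurable function of $b$, of $\Lambda_1,\dots,\Lambda_k$ and of $A_{\Lambda_k}$.
\end{definition}

No limit is placed on the work spent computing $q^k$. FPSA-c is such a method, with $q^k=r^k/\lambda_k$ and $\Lambda_k$ the union of the supports of $x^0,\dots,x^k$. So are soft, firm and hard thresholding iterations started at zero, with momentum or an Onsager correction, provided that their parameters depend only on the listed data. To recover $x^*$, these methods must reach $\Lambda\subseteq\Lambda_k$.

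\begin{theorem}\label{thm:lower}
Let $L$ exceed a sufficiently large absolute constant, let $D\ge\sqrt L$, and suppose that
\begin{equation}\label{low}
\sqrt m+2\sqrt s\le\sqrt M\Big(\sqrt{2L}-\sqrt{\log(Ls^2/M^2)}-\frac{600D}{\sqrt L}\Big).
\end{equation}
Then, for every thresholding method and every integer $1\le K\le e^D$,
\[
\Prob\big(\Lambda\subseteq\Lambda_K\text{ and }|\Lambda_K|\le se^D\big)\le2e^{-s/2}+2e^{-\sqrt{\log L}} .
\]
\end{theorem}

\begin{proof}
Put $G=\sqrt mA$ and
\[
\Gamma=\sqrt m+2\sqrt s,\qquad t=\sqrt{2L}-\frac{8D}{\sqrt L}-1,\qquad\omega=\frac{512D}{\sqrt L},\qquad f=\frac M{\sqrt L}.
\]
Condition \eqref{low} implies $m\le2sL\le n$, $s/M\le L$, $t\ge\sqrt L$ and
\begin{equation}\label{gap}
t-\omega-\Gamma/\sqrt M\ge\sqrt{2\log(s/f)}+1 .
\end{equation}
In particular $\omega\le t$ and $\Gamma\le t\sqrt M$.

\emph{Step 1: sparse iterates require a high threshold.} We have $(t+1)^2\le\sqrt{2L}(t+1)\le2L-10D$, so $nQ(t+1)\ge se^{4D}$. For a fixed unit vector $q$, at least $se^{4D}$ entries of $G^\top q$ exceed $t+1$ in magnitude, except with probability $\exp(-se^{4D}/4)$. Apply this to a net of the unit sphere of radius $\frac13\sqrt{s/n}$ and size at most $e^{2sL^2}$. If $\|G\|\le3\sqrt n$, moving to a nearest net point changes at most $s$ entries of $G^\top q$ by more than one.

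By Lemma \ref{lem:gauss}(i), the following therefore holds with probability at least $1-2e^{-s/2}$: we have $\|G_\Lambda\|\le\Gamma$, and for every unit vector $q$, more than $se^D$ entries of $G^\top q$ exceed $t$ in magnitude. On this event, $|\Lambda_K|\le se^D$ forces $\|q^k\|\le\sqrt m/t$ for $k<K$. Every index $i$ added in round $k<K$ then satisfies
\begin{equation}\label{high}
\sqrt m\,|\ip{a_i}{\hat q^k}|>t .
\end{equation}

\emph{Step 2: few small entries stand out.} Let $\lambda_*$ attain the maximum in \eqref{M}, and let $U=\{i\in\Lambda:|x_i^*|\le\lambda_*\}$. For $i\in U$ put
\[
\alpha_i=|x_i^*|/\lambda_*\le1,\qquad g_i=\sqrt m\,\sign(x_i^*)\,a_i,\qquad v=\sum_{i\in U}\alpha_ig_i .
\]
Then $\sum_U\alpha_i^2=M\le|U|$, and $b$ is a function of $v$ and $A_{U^c}$. Call $i\in U$ \emph{strong} if $\ip{g_i}{\hat v}>t-\omega$, and \emph{weak} otherwise.

Given $v$, the variable $\ip{g_i}{\hat v}$ is Gaussian with mean $\alpha_i\|v\|/M$ and variance at most one. On the event of Step 1, $\|v\|\le\Gamma\sqrt M$. By \eqref{gap} and Markov's inequality, the probability that $\|v\|\le\Gamma\sqrt M$ and more than $f$ indices are strong is at most
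\[
\frac sf\exp\Big(-\tfrac12\big(\sqrt{2\log(s/f)}+1\big)^2\Big)\le e^{-\sqrt{\log L}} .
\]
Since $2f<|U|$, it remains to bound the probability that at most $f$ indices are strong while $j=\lfloor f\rfloor+1$ weak indices are selected.

\emph{Step 3: a weak index rarely passes a test.} Fix $P\subset U$ with $|P|\le2f$, and $i\in U\setminus P$. Condition on $v$, $A_{U^c}$ and $A_P$. Put
\[
v'=\sum_{l\in U\setminus P}\alpha_lg_l,\qquad M'=\sum_{l\in U\setminus P}\alpha_l^2\ge M/2 .
\]
Then $g_i$ is Gaussian with mean $\mu\hat v'$, where $\mu=\alpha_i\|v'\|/M'$, and covariance at most $I$. Assume that
\begin{equation}\label{norms}
\|v'\|\le\Gamma\sqrt{M'},\qquad\|v-v'\|\le\Gamma\sqrt{2f} .
\end{equation}
These inequalities are determined by the conditioning, and they hold on the event of Step 1. We claim that, for every unit vector $q$ determined by the conditioning,
\begin{equation}\label{weak}
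\Prob\big(\ip{g_i}q>t\text{ and }i\text{ is weak}\ \big|\ v,A_{U^c},A_P\big)\le e^{-t\omega/8}\le e^{-64D}.
\end{equation}

If $\mu\le t/2$, the probability is at most $Q(t/2)\le e^{-t\omega/8}$. Let $\mu>t/2$. Then $\|v'\|\ge Mt/4$, and \eqref{norms} gives
\[
\mu\le\sqrt2\,t\le2\sqrt L,\qquad\phi:=\|\hat v-\hat v'\|\le\frac{2\|v-v'\|}{\|v'\|}\le8\sqrt{2f/M}.
\]
Thus $\mu\phi^2\le256\le\omega/2$. Put $\chi=\|q-\hat v\|$. The event in \eqref{weak} implies $\ip{g_i}{q-\hat v}>\omega$, which is impossible if $\chi=0$. This Gaussian variable has standard deviation at most $\chi$. Since $\ip{\hat v}{q-\hat v}=-\chi^2/2$, its mean is at most
\[
\mu(-\chi^2/2+\phi\chi)\le\mu(\phi^2-\chi^2/4)\le\omega/2-\mu\chi^2/4 .
\]
It must therefore exceed its mean by $\omega/2+\mu\chi^2/4\ge\chi\sqrt{\mu\omega/2}$. This has probability at most $e^{-\mu\omega/4}$, and \eqref{weak} follows.

\emph{Step 4: a union bound.} List the selected indices of $U$ by round, and by index within each round. Stop at the $j$-th weak one. If at most $f$ indices are strong, the list has at most $2j$ members, each with at most $2f$ predecessors. Record the index, round and type (strong or weak) of each member. Since $s/j\le L^{3/2}$, the number of possible records is at most
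\[
(eKs/j)^{2j}\le e^{3Dj}.
\]

Fix such a record. Define an auxiliary run that selects indices outside $U$ by the usual test and selects indices in $U$ as the record prescribes. Its test vector in a given round depends only on $v$, $A_{U^c}$ and the recorded columns of earlier rounds. For the actual record, these test vectors agree with the actual ones up to the last recorded round.

Reveal the recorded columns in order. For each member labelled weak, apply \eqref{weak} with $P$ its set of predecessors and $q$ equal to plus or minus the normalized auxiliary test vector. The probability that all $j$ of these members are weak and satisfy \eqref{high} and \eqref{norms} is at most $(2e^{-64D})^j$. The sum over all records is at most $e^{-D}\le e^{-\sqrt{\log L}}$. Adding the exceptional probabilities from Steps 1 and 2 completes the proof.
\end{proof}

We can now state the two phase transitions.

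\begin{corollary}\label{cor}
Fix $\eps,\epsilon_0\in(0,1)$. Let $n\to\infty$ with $\log n\le s\le n^{1-\epsilon_0}$ and $\|x^*\|_\infty/x_{\min}\le n^{1/\epsilon_0}$. Say that a thresholding method \emph{finds the support} if $\Lambda\subseteq\Lambda_K$ and $|\Lambda_K|\le se^{\sqrt L}$, for a prescribed number $K\le e^{\sqrt L}$ of rounds. Run FPSA-c with $\eta=1/\log n$ and $K=\lceil\log^4n\rceil$.
\begin{itemize}
\item[(i)] Suppose that $ML/s\to\infty$. If $m\ge(2+\eps)ML$, FPSA-c finds the support with probability tending to one. If $m\le(2-\eps)ML$, every thresholding method finds it with probability tending to zero.
\item[(ii)] Suppose that the nonzero entries have equal magnitudes. The same two conclusions hold when $\sqrt{m/s}$ is, respectively, at least $\sqrt{2L}-(1-\eps)\sqrt{\log L}$ and at most $\sqrt{2L}-(1+\eps)\sqrt{\log L}$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\epsilon_0\log n\le L\le\log n$. So $\log(1/\eta)=O(\log L)$, $s/\sqrt L\to\infty$, and $\lceil\log^4n\rceil\le e^{\sqrt L}$ for large $n$. Theorems \ref{thm:first} and \ref{thm:second} give success with probability tending to one. With probability tending to one we also have $\|b\|\le2\|x^*\|$. Then \eqref{success} gives $\|x^K-x^*\|<x_{\min}$, so $\Lambda\subseteq\Lambda_K$. The negative statements follow from Theorem \ref{thm:lower} with $D=\sqrt L$.
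\end{proof}

\begin{remark}
In (i) one may take $D$ to be a small multiple of $\eps L$, so the negative statement persists for a small power of $n$ iterations. It is a statement about thresholding methods only. Evidence for a similar first-order barrier for low-degree algorithms, in the case of binary signals, is given in \cite{BEHSWZ}. Lattice reduction can use far fewer measurements when the amplitudes lie exactly in a known discrete set \cite{GZ}.
\end{remark}

\section{Conclusions}\label{sec:con}

A single-loop algorithm for the $L_1/S_\kappa$ ratio can recover a signal from fewer Gaussian measurements than basis pursuit needs. With a shift and continuation, and in the setting of Corollary \ref{cor}, its threshold is $2M\log(n/s)$ to first order. For equal magnitudes the threshold is $2sL-(2\sqrt2+o(1))s\sqrt{L\log L}$. No thresholding method with comparably sparse iterates and a comparable number of rounds does better. For the unshifted model, a basis pursuit start gives a strict improvement of the Donoho--Tanner curve at every sparsity ratio.

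The improvement in this last result is not explicit, and the other thresholds are asymptotic in $n/s$; we make no claim about small problem sizes. All results concern a fixed signal and noiseless Gaussian data. Noisy data and the coherent cosine matrices used in \cite{HTX} are not covered.

\begin{thebibliography}{99}
\small

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp: Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3, 224--294 (2014).

\bibitem{BEHSWZ} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, I. Zadik: The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. Adv. Neural Inf. Process. Syst. 35 (2022).

\bibitem{BDL} R. I. Bo\c t, M. N. Dao, G. Li: Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. Math. Oper. Res. 47, 2415--2443 (2022).

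\bibitem{BLT} R. I. Bo\c t, G. Li, M. Tao: A full splitting algorithm for fractional programs with structured numerators and denominators. arXiv:2312.14341 (2023).

\bibitem{DS} K. R. Davidson, S. J. Szarek: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, 317--366. North-Holland, Amsterdam (2001).

\bibitem{DJM} D. L. Donoho, I. Johnstone, A. Montanari: Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Trans. Inf. Theory 59, 3396--3433 (2013).

\bibitem{DT} D. L. Donoho, J. Tanner: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc. 22, 1--53 (2009).

\bibitem{DTDS} D. L. Donoho, Y. Tsaig, I. Drori, J.-L. Starck: Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. IEEE Trans. Inf. Theory 58, 1094--1121 (2012).

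\bibitem{FR} A. K. Fletcher, S. Rangan: Orthogonal matching pursuit: a Brownian motion analysis. IEEE Trans. Signal Process. 60, 1010--1021 (2012).

\bibitem{FM} R. Foygel, L. Mackey: Corrupted sensing: novel guarantees for separating structured signals. IEEE Trans. Inf. Theory 60, 1223--1247 (2014).

\bibitem{GZ} D. Gamarnik, I. Zadik: High dimensional linear regression using lattice basis reduction. Adv. Neural Inf. Process. Syst. 31 (2018).

\bibitem{Gordon} Y. Gordon: On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, 84--106. Springer, Berlin (1988).

\bibitem{HTX} D. Han, M. Tao, Z. Xia: A single-loop proximal subgradient algorithm for a class structured fractional programs. arXiv:2503.12176 (2025).

\bibitem{JB} A. Joseph, A. R. Barron: Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory 60, 919--942 (2014).

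\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi: Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. IEEE Trans. Inf. Theory 61, 5116--5128 (2015).

\bibitem{LSZ} Q. Li, L. Shen, N. Zhang, J. Zhou: A proximal algorithm with backtracked extrapolation for a class of structured fractional programming. Appl. Comput. Harmon. Anal. 56, 98--122 (2022).

\bibitem{Nda} M. Ndaoud: Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236 (2020).

\bibitem{Tak} K. Takeuchi: Generalized approximate message-passing for compressed sensing with sublinear sparsity. IEEE Trans. Inf. Theory 71 (2025).

\bibitem{Tao} M. Tao: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework. arXiv:2609.28306 (2026).

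\bibitem{WZY} J. Wen, R. Zhang, W. Yu: Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery. IEEE Trans. Signal Process. 68, 5031--5046 (2020).

\bibitem{XZ} L. Xiao, T. Zhang: A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim. 23, 1062--1091 (2013).

\bibitem{XNTW} Y. Xu, A. Narayan, H. Tran, C. G. Webster: Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. Appl. Comput. Harmon. Anal. 55, 486--511 (2021).

\bibitem{YH} L. Yu, N.-J. Huang: Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397 (2026).

\bibitem{ZHW} Y. Zhao, Y. Hu, H. Wang: A unified fractional regularization framework for sparse recovery. arXiv:2604.23184 (2026).

\bibitem{ZMWWL} L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long: Does $\ell_p$-minimization outperform $\ell_1$-minimization? IEEE Trans. Inf. Theory 63, 6896--6935 (2017).

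\end{thebibliography}
\end{document}
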